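# On the Exponential Worst-Case Cost of Linearity in Iterative Learning Control under Polytopic Uncertainty

Claude

*Autonomous unpublished manuscript*

***Abstract*—Most iterative learning control (ILC) policies are linear in the measured errors. This paper determines how fast they can learn an unconstrained process whose square system matrix lies in a known polytope. Suppose that, after preconditioning with a model from the polytope, all plants have singular values in $[\sigma,L]$. We allow trial-invariant linear policies with unlimited memory and matrix gains tailored to the polytope. We show that their optimal rate, in the worst case over polytopes, is exactly a conformal invariant $\rho_*$ of an explicit planar domain. For fixed $L>1$, the margin $1-\rho_*$ equals $(1+L)^{-\pi/(2\sigma)}$ up to a factor $O(1/\sigma)$. This exponential slowdown already occurs for polytopes whose dimension and number of vertices are polynomial in $1/\sigma$. In contrast, a nonlinear policy that solves one quadratic program per trial halves the noise-free error every $O(L^2/\sigma^2)$ trials. Trial-varying linear gains cannot improve on $\rho_*$ in any bound that is uniform over these polytopes.**

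***Index Terms*—Iterative learning control, Robust control, Fundamental limitations, Optimization algorithms**

## I. Introduction

Iterative learning control (ILC) corrects the input of a repetitive process using the errors of earlier trials. Every trial is a physical experiment, so a central question is how many trials are needed when the model is inaccurate.

Liao-McPherson, Balta, Rupenyan and Lygeros [1] study this question for a plant that lies in the convex hull of known matrices. They take one model from the hull and use it to precondition a forward-backward iteration. Convergence is obtained from a monotonicity condition on the vertices. Without constraints their policy is linear, as are the usual gradient, norm-optimal and higher-order policies. This raises two questions. What is the best that any linear policy can do with a polytope and a model? Is anything lost by being linear?

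Robust convergence tests for given linear policies are developed in [2], [3]. Min-max tuning of first- and higher-order policies for interval uncertainty is treated in [4]. Policies that optimize against the worst plant on each trial appear in [5], [6]. Outside ILC, nonlinear feedback is known to outperform linear feedback in some robust stabilization problems [7], [8]. For a scalar uncertain gain, the limits of linear time-invariant feedback follow from conformal mapping [9], a method that also explains the optimality of the heavy-ball algorithm [10]. Conformal maps likewise give the optimal polynomial iterations for a prescribed spectrum [11].

The closest lower bounds come from matrix-vector complexity [12], [13]. Chen et al. [13] consider normal matrices whose eigenvalue moduli differ by at most a factor $\kappa$ and whose spectra avoid a sector of angle $\theta$. They show that solving such systems without the transpose takes $\Theta(\theta^{-2}\kappa^{\pi/\theta})$ products. For small $\theta$ this class is far from convex, and its convex hull contains singular matrices. Their bound applies to all algorithms, so it cannot hold for convex sets of invertible matrices, where an elementary nonlinear policy is fast (Proposition 1). A lower bound in the setting of [1] must exploit linearity, and must survive a designer who knows every vertex. We are not aware of an earlier superpolynomial bound of this kind.

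This paper resolves both questions, in the worst case, for square unconstrained processes. There are three contributions.

i) We find the exact minimax rate $\rho_*$ of trial-invariant linear ILC over polytopes with given singular value bounds. It is approached by a scalar filter that uses only the model and the bounds (Theorems 1 and 3).

ii) We construct polytopes of polynomial size on which every trial-invariant linear policy is exponentially slower than a nonlinear one, and we obtain the sharp constant in the exponent (Theorems 2 and 3).

iii) We show that trial-varying linear policies cannot guarantee an error reduction better than $\rho_*^k$ in $k$ trials, if the dimension may depend on $k$ (Theorem 4).

The two policies that we use are built from known ideas. The new results are the lower bounds.

*Notation:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\mathrm{co}$ is the convex hull. A *frame* is a real matrix with orthonormal columns. The open unit disc is $\mathbb D$, and $[a,b]$ is the segment between $a,b\in\mathbb C$. The hyperbolic distance in $\mathbb D$ from $0$ to $\rho\in(0,1)$ is $\ell(\rho)=\log\frac{1+\rho}{1-\rho}$. For $g\in\mathbb C$ we write
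$$A_g=\begin{bmatrix}\operatorname{Re}g&-\operatorname{Im}g\\ \operatorname{Im}g&\operatorname{Re}g\end{bmatrix}.$$
The letter $c$ denotes positive absolute constants, which may change between occurrences.

## II. Problem Setting

The tracking error on trial $k\ge0$ is
$$e_k=Gu_k+w+d_k. \tag{1}$$
Here $u_k\in\mathbb R^n$ is the input, $G\in\mathbb R^{n\times n}$ is the unknown plant and $d_k$ is a disturbance. The unknown vector $w\in\mathbb R^n$ is the free response minus the reference.

**Assumption 1.** *The plant belongs to a known polytope $\mathcal G=\mathrm{co}\{G_1,\dots,G_N\}$. There are an invertible model $M\in\mathcal G$ and numbers $0<\sigma<1<L$ such that the singular values of $GM^{-1}$ lie in $[\sigma,L]$ for every $G\in\mathcal G$.*

By compactness, such $M,\sigma,L$ exist exactly when all members of $\mathcal G$ are invertible. Invertibility is necessary for any policy to cancel every $w$. No monotonicity is assumed.

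The change of input $u\mapsto Mu$ lets us take $M=I$, and we do so from now on. We write $\mathcal P(\sigma,L)$ for the class of polytopes, in all dimensions, that contain $I$ and whose members have singular values in $[\sigma,L]$.

A *linear policy* starts from $u_0=0$ and has the form
$$u_k=-\sum_{j=0}^{k-1}K_{k,j}\,e_j. \tag{2}$$
The real matrices $K_{k,j}$ are arbitrary and may depend on $\mathcal G$ in any way. The policy is *trial-invariant* if $K_{k,j}=K_{k-j}$. This covers every linear recursion with constant coefficients in past inputs and errors, including the policy of [1] without constraints.

A policy *has rate* $\rho\in(0,1)$ on $\mathcal G$ if, with $d_k\equiv0$,
$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le\rho\qquad\text{for all }G\in\mathcal G,\ w\in\mathbb R^n .$$
For linear policies, restricting $w$ to a set with nonempty interior gives the same notion. Let $\rho(\mathcal G)$ be the infimum of the rates of trial-invariant linear policies on $\mathcal G$. Our goal is to compute its supremum over $\mathcal P(\sigma,L)$.

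## III. ILC Policy Design

For $t\in\mathbb C$ define
$$m(t)=\max\big\{|1-t|-L|t|,\ \ \sigma|t|-\operatorname{dist}(t,[0,1])\big\},\qquad \Omega=\{t: m(t)>0\}. \tag{3}$$
The set $\Omega$ is the union of a disc containing $0$ and a capped cone, of half-angle $\arcsin\sigma$, that reaches past $1$. It is open, bounded, star-shaped about $0$ and symmetric about the real axis. Let $\Phi:\mathbb D\to\Omega$ be the Riemann map with $\Phi(0)=0$ and $\Phi'(0)>0$. Its Taylor coefficients are real. We set
$$\rho_*=\rho_*(\sigma,L)=\Phi^{-1}(1)\in(0,1). \tag{4}$$

We will also use the compact set
$$\Gamma=\{g\in\mathbb C:\ |g|\le L,\ \operatorname{dist}(0,[1,g])\ge\sigma\}.$$
If $t\neq0$ and $g=1-1/t$, then $m(t)/|t|=\max\{|g|-L,\ \sigma-\operatorname{dist}(0,[1,g])\}$. Hence
$$t\notin\Omega\iff t(1-g)=1\ \text{ for some }g\in\Gamma. \tag{5}$$

The linear policy follows the conformal mapping method of [9], [11].

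---
**Algorithm 1** Higher-order linear ILC

**Require:** $\sigma$, $L$ and $\rho\in(\rho_*,1)$.

1. Choose a real polynomial $t(\zeta)=\sum_{j=1}^h t_j\zeta^j$ with $t(1)=1$ that maps $\{|\zeta|\le1/\rho\}$ into $\Omega$.
2. Set $u_0=0$, and on trial $k\ge1$ apply
$$u_k=\sum_{j=1}^{\min(h,k)}t_j\,(u_{k-j}-e_{k-j}). \tag{6}$$

---

Step 1 is always possible. The function $\Phi(\rho_*\zeta)$ is holomorphic for $|\zeta|<1/\rho_*$, takes values in $\Omega$, and equals $1$ at $\zeta=1$. It suffices to divide a sufficiently long Taylor polynomial of this function by its value at $1$.

For comparison we use a nonlinear policy. It is a gradient step in which the model is reselected on every trial:
$$p_k=\operatorname*{argmin}_{p\,\in\,\mathrm{co}\{G_1^Te_k,\dots,G_N^Te_k\}}\|p\|^2,\qquad u_{k+1}=u_k-p_k/L^2. \tag{7}$$
This requires one convex quadratic program in $N$ variables per trial. It is a simple form of min-max ILC [5], [6], and its analysis is the separation argument behind Clarke's inverse function theorem [14].

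## IV. Analysis

### A. Convergence of the two policies

We first show that Algorithm 1 works on every polytope in the class.

**Theorem 1.** *For each $\rho\in(\rho_*,1)$ and each polynomial chosen in Algorithm 1, there is a constant $C$ such that*
$$\|e_k\|\le C\rho^k\|w\|+C\sup_{j\le k}\|d_j\|$$
*for all $k\ge0$, all $\mathcal G\in\mathcal P(\sigma,L)$, all $G\in\mathcal G$ and all $w$.*

*Proof.* For $t\in\mathbb C$, the smallest singular value of $(1-t)I+tG$ is at least $|1-t|-L|t|$. For $s\in[0,1]$, the matrix $G_s=(1-s)I+sG$ lies in $\mathcal G$, and
$$s\big((1-t)I+tG\big)=tG_s+(s-t)I .$$
So that singular value is also at least $\sigma|t|-|t-s|$. It is therefore at least $m(t)$.

Write $\hat e=\sum_k e_k\zeta^k$, and similarly for other sequences. Equations (1) and (6) give
$$\hat e=\big((1-t(\zeta))I+t(\zeta)G\big)^{-1}\Big(\frac{1-t(\zeta)}{1-\zeta}\,w+(1-t(\zeta))\,\hat d\Big).$$
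The fraction is a polynomial. On $|\zeta|\le1/\rho$ the inverse is holomorphic, with norm at most $1/\min_\zeta m(t(\zeta))$. By Cauchy's estimates, the $k$th coefficients of both transfer functions are $O(\rho^k)$, uniformly in $G$ and $n$. ∎

**Proposition 1.** *Let $\mathcal G\in\mathcal P(\sigma,L)$, $G\in\mathcal G$ and $d_k\equiv0$. Then (7) gives $\|e_{k+1}\|^2\le(1-\sigma^2/L^2)\|e_k\|^2$.*

*Proof.* Since $p_k=M_k^Te_k$ for some $M_k\in\mathcal G$, we have $\|p_k\|\ge\sigma\|e_k\|$. Optimality of $p_k$ gives $\langle G^Te_k,p_k\rangle\ge\|p_k\|^2$. Hence $\|e_k-Gp_k/L^2\|^2\le\|e_k\|^2-\|p_k\|^2/L^2$. ∎

The next lemma estimates $\rho_*$. Similar estimates for a different domain appear in [13].

**Lemma 1.**

*(i) Let $\Lambda>1$ and $0<\alpha<\pi/2$. Let $f$ be holomorphic in $\mathbb D$ and omit the two rays $e^{\pm i\alpha}[1/\Lambda,\infty)$. If $f(0)=0$ and $f(\rho)=1$ for some $\rho\in(0,1)$, then $1-\rho\le3\Lambda^{-\pi/(2\alpha)}$.*

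*(ii) Let $\sigma\le1/2$, $\alpha=\arcsin\sigma$ and $\Lambda=\sqrt{1-\sigma^2}+\sqrt{L^2-\sigma^2}$. Then $\Omega$ omits these rays, and*
$$\frac{\sigma}{150}\,(1+L)^{-\pi/(2\sigma)}\le1-\rho_*\le3\Lambda^{-\pi/(2\alpha)}. \tag{8}$$

*(iii) $\rho_*(\sigma+\epsilon,L-\epsilon)\to\rho_*(\sigma,L)$ as $\epsilon\downarrow0$.*

*Proof.* Put $\nu=\pi/(2\alpha)$.

(i) Let $\Psi$ map $\mathbb D$ conformally onto the complement of the rays, with $\Psi(0)=0$. Put $\gamma=-\log|\Psi^{-1}|$. Schwarz's lemma gives $\rho\ge e^{-\gamma(1)}$, so $1-\rho\le\gamma(1)$.

Koebe's quarter and growth theorems give $|\Psi(z)|\le(4/\Lambda)|z|/(1-|z|)^2$. Thus $|\Psi(z)|\ge1/\Lambda$ forces $|z|\ge3-2\sqrt2$. It follows that $\gamma\le1.77$ on the sector $\{|t|>1/\Lambda,\ |\arg t|<\alpha\}$. In that sector $\gamma$ is harmonic, and it vanishes on the two straight sides.

The map $t\mapsto(\Lambda t)^{-\nu}$ sends the sector to a half-disc. There, the semicircle has harmonic measure $(4/\pi)\arctan x$ at the point $x\in(0,1)$. Therefore $\gamma(1)\le1.77\,(4/\pi)\Lambda^{-\nu}\le3\Lambda^{-\nu}$.

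(ii) At $t=se^{\pm i\alpha}$ with $s>0$, the second term in (3) is nonpositive, and the first is positive only if $s<1/\Lambda$. The upper bound follows from (i) with $f=\Phi$.

For the lower bound, $\Omega$ contains the disc $|t|<1/(1+L)$, the sector $\{0<|t|<1,\ |\arg t|<\alpha\}$ and the disc $|t-1|<\sigma/2$. Put $a=(1-\sigma)/(1+L)$ and $b=1-\sigma/4$. The hyperbolic distance from $0$ to $a$ in the first disc is at most $\log(2/\sigma)$. The distance from $b$ to $1$ in the last disc is $\log3$.

The function $\psi(t)=t^\nu/(1-t^{2\nu})$ maps the sector onto the right half-plane. Since $1/\sigma\le\nu\le\pi/(2\sigma)$, the distance from $a$ to $b$ in the sector is
$$\log\frac{\psi(b)}{\psi(a)}\le\frac{\pi}{2\sigma}\log(1+L)+\pi\log2-\log(1-e^{-1/2}).$$
The sum of the three distances bounds $\ell(\rho_*)$. The claim follows from $1-\rho_*\ge e^{-\ell(\rho_*)}$.

(iii) As $\epsilon\downarrow0$ the perturbed domains decrease and contain $\Omega$. So the perturbed rates increase to some $r\le\rho_*$. By Montel's theorem, a subsequence of the Riemann maps converges to a function $f$ with $f(0)=0$ and $f(r)=1$. The image of $f$ is open and lies in $\{m\ge0\}$.

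No point with $m(t)=0$ is interior to $\{m\ge0\}$. Indeed, for $g=1-1/t$, the segment $[1,g]$ lies in a half-plane $\operatorname{Re}(\bar\omega z)\ge\sigma$ with $|\omega|=1$. Moving $g$ slightly towards $\omega$ makes both inequalities defining $\Gamma$ strict, and hence makes $m$ negative. Thus $f(\mathbb D)\subseteq\Omega$, and Schwarz's lemma gives $r\ge\rho_*$. ∎

### B. Building blocks for hard polytopes

For small $\sigma$, the gains in $\Gamma$ nearly surround the origin, so no convex set of invertible matrices contains all the $A_g$. We will place different gains in nearly orthogonal planes. Lemma 2 shows that their convex hull then stays well conditioned. Lemma 3 provides so many planes that a linear policy cannot treat them separately.

**Lemma 2.** *Let $V_1,\dots,V_N\in\mathbb R^{n\times q}$ be frames with $\|V_i^TV_j\|\le\gamma$ for $i\ne j$. Let $A_i\in\mathbb R^{q\times q}$ be such that the singular values of $(1-s)I+sA_i$ lie in $[\sigma',L']$ for all $s\in[0,1]$. Then all singular values of all matrices in*
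$$\mathrm{co}\{I,\ I+V_i(A_i-I)V_i^T:\ 1\le i\le N\}$$
*lie within $2(1+L')\sqrt\gamma$ of $[\sigma',L']$.*

*Proof.* A matrix in the hull equals $I+UBU^T$, where
$$U=[\sqrt{\lambda_1}V_1\ \cdots\ \sqrt{\lambda_N}V_N],\qquad B=\operatorname{diag}(A_i-I),\qquad \lambda_i\ge0,\quad\textstyle\sum_i\lambda_i\le1 .$$
Put $D=\operatorname{diag}(\lambda_iI_q)$ and $P=(U^TU)^{1/2}$. Since $UU^T\preceq I$, we have $\|P\|\le1$.

The diagonal blocks of $U^TU-D$ vanish, and the others have norm at most $\gamma\sqrt{\lambda_i\lambda_j}$. Hence $\|U^TU-D\|\le\gamma$. For positive semidefinite matrices, $\|X^{1/2}-Y^{1/2}\|\le\|X-Y\|^{1/2}$ [15, Ch. X]. Therefore $\|P-D^{1/2}\|\le\sqrt\gamma$, and
$$\|PBP-D^{1/2}BD^{1/2}\|\le2(1+L')\sqrt\gamma .$$
The matrix $I+D^{1/2}BD^{1/2}$ has diagonal blocks $(1-\lambda_i)I+\lambda_iA_i$ and no others, so its singular values lie in $[\sigma',L']$.

Finally, pad $U$ with zeros to a square matrix and take its polar decomposition. This shows that $I+UBU^T$ and $I+PBP$ are orthogonally similar after appending identity blocks. Since $1\in[\sigma',L']$, the claim follows. ∎

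We use three standard probabilistic facts.

**(F1)** Fix a probability measure on a Euclidean space, a $D$-dimensional space of real polynomials on it, and $p,\delta\in(0,1/2]$. Draw at least $(c/p)\big(D\log(1/p)+\log(1/\delta)\big)$ independent samples. With probability at least $1-\delta$, they meet every set $\{f>0\}$ of measure at least $p$ with $f$ in the space. This is the $\epsilon$-net theorem [16], since these sets have VC dimension at most $D$ [17].

**(F2)** Let $X\in\mathbb R^{n\times q}$, $q\le n$, have independent $\mathcal N(0,1/n)$ entries. Its singular values lie within $\sqrt{q/n}+s$ of $1$ with probability at least $1-2e^{-ns^2/2}$ [18]. The frame $X(X^TX)^{-1/2}$ is uniformly distributed.

**(F3)** Independent uniform frames $V,V'\in\mathbb R^{n\times q}$ satisfy $\Pr(\|V^TV'\|>\gamma)\le2q^2e^{-n\gamma^2/(2q^2)}$. This follows by applying the spherical cap bound to each entry of $V^TV'$.

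**Lemma 3.** *For every sufficiently large integer $R$ there are a power of two $n\le R^c$ and families $\mathcal V_1,\dots,\mathcal V_R$, each of at most $R^c$ frames in $\mathbb R^{n\times2}$, with the following properties.*

*(i) Any two members $V,V'$, from the same family or from different families, satisfy $\|V^TV'\|\le1/R$.*

*(ii) If $T\in\mathbb C^{n\times n}$ has trace zero and $\|T\|\le R\sqrt n$, then every family contains a frame $V$ with $\|V^TTV\|\le1/R$.*

*Proof.* Take a power of two $n\in[R^{68},2R^{68}]$, and fix $T$ as in (ii). Let $X\in\mathbb R^{n\times2}$ be as in (F2). We first show that $F=X^TTX$ is small with inverse polynomial probability.

Identify $\mathbb C^{2\times2}$, with the Frobenius norm, with $\mathbb R^8$. For $\xi\in\mathbb R^8$, the number $\langle\xi,F\rangle$ is a real quadratic form in the $2n$ standard Gaussian entries of $\sqrt nX$. Its matrix is the symmetric part of $\operatorname{Re}(\bar\xi\otimes T)/n$. Its eigenvalues $\mu_j$ therefore sum to zero and satisfy $|\mu_j|\le R\|\xi\|_F/\sqrt n$. We have
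$$\mathbb E\,e^{i\langle\xi,F\rangle}=\prod_{j=1}^{2n}(1-2i\mu_j)^{-1/2}.$$
The modulus of this product lies between $\exp(-\sum_j\mu_j^2)$ and $1$. Its argument is $\sum_j(\frac12\arctan2\mu_j-\mu_j)$, which is at most $\frac43\sum_j|\mu_j|^3$ in absolute value. Hence
$$\operatorname{Re}\mathbb E\,e^{i\langle\xi,F\rangle}\ge e^{-2R^2\|\xi\|_F^2}-3R^3\|\xi\|_F^3/\sqrt n .$$
Averaging over $\xi\sim\mathcal N(0,R^4I_8)$ gives
$$\mathbb E\,e^{-R^4\|F\|_F^2/2}\ge(1+4R^6)^{-4}-cR^9/\sqrt n .$$
The left side is at most $\Pr\big(\|F\|_F<\frac1{2R}\big)+e^{-R^2/8}$. For large $R$ we conclude that
$$\Pr\Big(\|X^TTX\|_F^2<\frac1{4R^2}\Big)\ge R^{-25}. \tag{9}$$

The event in (9) is the positivity set of a quartic polynomial in $X$. These polynomials lie in a space of dimension at most $(2n+1)^4$. Draw $R$ independent groups of $R^{300}$ samples each. By (F1) with $\delta=1/(4R)$, with probability at least $3/4$ every group meets this event for every admissible $T$.

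Replace each sample $X$ by $V=X(X^TX)^{-1/2}$. By (F2), (F3) and a union bound, with probability tending to one as $R\to\infty$, property (i) holds and all samples satisfy $X^TX\succeq I/2$. In that case $\|V^TTV\|\le2\|X^TTX\|_F$, which gives (ii). ∎

### C. Trial-invariant policies

A trial-invariant policy is encoded by its nominal complementary sensitivity function.

**Lemma 4.** *Suppose that a trial-invariant linear policy has rate $\rho$ on $\mathcal G\in\mathcal P(\sigma,L)$. Then there is a matrix function $T$, holomorphic for $|\zeta|<1/\rho$ and real for real $\zeta$, such that $T(0)=0$, $T(1)=I$ and*
$$\det\big(I-(I-G)T(\zeta)\big)\ne0\qquad\text{for all }G\in\mathcal G,\ |\zeta|<1/\rho. \tag{10}$$

*Proof.* Consider the formal power series $K=\sum_{j\ge1}K_j\zeta^j$ and $S_G=(I+GK)^{-1}$. By (1) and (2), $S_Gw=(1-\zeta)\hat e$. The rate assumption shows that $S_G$ converges for $|\zeta|<1/\rho$ and that $S_G(1)=0$.

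Put $T=I-S_I=KS_I$. Then $I-(I-G)T=(I+GK)S_I$. The formal inverse of this series is
$$(I+K)S_G=S_G+G^{-1}(I-S_G),$$
which converges in the same disc. ∎

The next theorem is the main step. Although $T$ is an arbitrary matrix function, we force its normalized trace to obey essentially the same restriction as the scalar $t$ in Algorithm 1.

**Theorem 2.** *Let $0<\epsilon<\min(1-\sigma,L-1)$. There is a polytope $\mathcal G\in\mathcal P(\sigma,L)$, with dimension and number of vertices at most $(cL/\epsilon)^c$, such that every trial-invariant linear policy with rate $\rho$ on $\mathcal G$ satisfies*
$$\ell(\rho)\ge(1-\epsilon)\,\ell\big(\rho_*(\sigma+\epsilon,L-\epsilon)\big). \tag{11}$$

*Proof.* Let $\Gamma_\epsilon$ and $\Omega_\epsilon$ be the sets of Section III for the parameters $(\sigma+\epsilon,L-\epsilon)$. Put $\eta=\epsilon/2$.

*Step 1: the polytope.* Take $R=\lceil cL^2/\epsilon^2\rceil$ with $c$ large. Then Lemma 3 applies, $R\ge16(1+L)^2/\epsilon^2$, and there are points $g_1,\dots,g_R\in\Gamma_\epsilon$ forming an $\eta/4$-net of $\Gamma_\epsilon$. Let $n$ and $\mathcal V_1,\dots,\mathcal V_R$ be given by Lemma 3.

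For a power of two $q$, form the $q^2$ Kronecker products of size $q$ of the matrices
$$\begin{bmatrix}1&0\\0&1\end{bmatrix},\quad\begin{bmatrix}1&0\\0&-1\end{bmatrix},\quad\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad\begin{bmatrix}0&-1\\1&0\end{bmatrix}.$$
Let $\mathcal Q_q$ be the convex hull of these products and their negatives. The products are orthogonal matrices, so members of $\mathcal Q_q$ have norm at most $1$. The products also form an orthogonal basis of $\mathbb R^{q\times q}$ for the Frobenius inner product. By the Cauchy–Schwarz inequality, $\mathcal Q_q$ contains every matrix of Frobenius norm at most $1/\sqrt q$.

Define $\mathcal G$ as the convex hull of the sets
$$I+\eta\mathcal Q_n\qquad\text{and}\qquad I+V\big(A_{g_j}-I+\eta\mathcal Q_2\big)V^T,\quad V\in\mathcal V_j,\ 1\le j\le R. \tag{12}$$
It contains $I$ and has the stated size. Each member is within $\eta$ of a matrix covered by Lemma 2, with $\gamma=1/R$ and $[\sigma',L']=[\sigma+\epsilon,L-\epsilon]$. Since $\eta+2(1+L)/\sqrt R\le\epsilon$, we have $\mathcal G\in\mathcal P(\sigma,L)$.

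*Step 2: a bound on $T$ near the real axis.* Take a policy with rate $\rho$, and let $T$ be given by Lemma 4. Substitute $\zeta=\rho^{-1}\tanh(s/2)$, and regard $T$ as a function of $s$ in the strip $|\operatorname{Im}s|<\pi/2$. The points $\zeta=0$ and $\zeta=1$ become $s=0$ and $s=\ell(\rho)$.

Let $x,y$ be real unit vectors. The plants $I-a\eta\,xy^T/\sqrt n$ with $a\in[-1,1]$ lie in $\mathcal G$. By (10), the function $f=\eta\,y^TTx/\sqrt n$ omits $(-\infty,-1]\cup[1,\infty)$. Thus $h=\operatorname{artanh}f$ is holomorphic, satisfies $|\operatorname{Im}h|<\pi/2$, and is real on the real axis.

The maximum principle for bounded harmonic functions, applied in each half of the strip, gives $|\operatorname{Im}h(s)|\le|\operatorname{Im}s|$. Also $|\tanh(a+ib)|\le1/\cos b$ for $|b|<\pi/2$. Hence $|f|\le1/\epsilon$ on
$$\Sigma=\{s:\ |\operatorname{Im}s|<(1-\epsilon)\pi/2\}.$$
Bounding $\operatorname{Re}T$ and $\operatorname{Im}T$ separately gives $\|T\|\le4\sqrt n/\epsilon^2$ on $\Sigma$. With $\tau=\operatorname{tr}T/n$, it follows that
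$$\|T(s)-\tau(s)I\|\le R\sqrt n\qquad(s\in\Sigma). \tag{13}$$

*Step 3: $\tau$ maps $\Sigma$ into $\Omega_\epsilon$.* Suppose not. By (5), at some $s\in\Sigma$ we have $\tau(1-g)=1$ with $g\in\Gamma_\epsilon$. Choose $j$ with $|g-g_j|\le\eta/4$. By (13) and Lemma 3(ii), there is $V\in\mathcal V_j$ for which $T_V=V^TTV$ satisfies $\|T_V-\tau I\|\le1/R$.

Since $|1/\tau|\le1+L$, the matrix $T_V$ is invertible, and
$$\|(I-T_V^{-1})-gI\|=\|T_V^{-1}-\tau^{-1}I\|\le2(1+L)^2/R\le\eta/4 .$$
Let $\xi=(1,-i)^T$, so that $A_{g_j}\xi=g_j\xi$. The map $A\mapsto A\xi$ is an isometry from the real $2\times2$ matrices, with the Frobenius norm, onto $\mathbb C^2$. So there is a real matrix $A$ with $A\xi=(I-T_V^{-1})\xi$, and
$$\|A-A_{g_j}\|_F\le\sqrt2\,(\eta/4+\eta/4)=\eta/\sqrt2 .$$
By (12), $G=I+V(A-I)V^T$ belongs to $\mathcal G$. However, $T_V(I-A)\xi=\xi$, so
$$\det\big(I-(I-G)T\big)=\det\big(I_2-T_V(I-A)\big)=0 .$$
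This contradicts (10).

*Step 4: conclusion.* The holomorphic map $\tau:\Sigma\to\Omega_\epsilon$ sends $0$ to $0$ and $\ell(\rho)$ to $1$. The hyperbolic distance between the two points of $\Sigma$ is $\ell(\rho)/(1-\epsilon)$. The distance between their images is $\ell(\rho_*(\sigma+\epsilon,L-\epsilon))$. The Schwarz–Pick lemma gives (11). ∎

We can now answer the two questions of the introduction.

**Theorem 3.** *(i) For all $0<\sigma<1<L$,*
$$\sup_{\mathcal G\in\mathcal P(\sigma,L)}\rho(\mathcal G)=\rho_*(\sigma,L).$$

*(ii) For each $L>1$ there is a constant $C_L$ with the following property. For all sufficiently small $\sigma$, some $\mathcal G\in\mathcal P(\sigma,L)$ with dimension and number of vertices at most $\sigma^{-c}$ satisfies*
$$1-\rho(\mathcal G)\le C_L\,(1+L)^{-\pi/(2\sigma)}. \tag{14}$$
*On the same polytope, the nonlinear policy (7) has rate $\sqrt{1-\sigma^2/L^2}$.*

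*Proof.* (i) Theorem 1 gives $\rho(\mathcal G)\le\rho_*$. For the reverse inequality, let $\epsilon\downarrow0$ in Theorem 2 and use Lemma 1(iii).

(ii) Take $\epsilon=\sigma^2$ in Theorem 2. Let $\Lambda$ and $\alpha$ be as in Lemma 1(ii) for the parameters $(\sigma+\epsilon,L-\epsilon)$. Since $e^{-\ell(r)}\le1-r\le2e^{-\ell(r)}$, inequalities (8) and (11) give
$$1-\rho(\mathcal G)\le6\,\Lambda^{-(1-\epsilon)\pi/(2\alpha)} .$$
Here $\log\Lambda=\log(1+L)+O(\sigma^2)$ and $(1-\epsilon)/\alpha=1/\sigma+O(1)$. This proves (14). The last claim is Proposition 1. ∎

By part (i) and the lower bound in (8), the exponent in (14) is sharp.

### D. Trial-varying policies

In a fixed dimension, trial-varying gains can avoid (14). If $E_{ij}$ are the matrix units, then $G^Te=\sum_{i,j}E_{ij}GE_{ij}e$. So $n^2$ extra noise-free trials, with inputs linear in the data, produce one exact gradient. Adjoint experiments of this kind are used in [19]. We now show that no such device helps uniformly in the dimension.

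The proof hides a Krylov sequence in a random subspace, in the tradition of [20], [12], [13]. It then uses linearity to reduce the random family to a finite one with a well-conditioned hull.

**Theorem 4.** *Let $k\ge1$, $\epsilon>0$ and $d_j\equiv0$. There is $\mathcal G\in\mathcal P(\sigma,L)$, whose size depends on $k$ and $\epsilon$, such that every linear policy (2) satisfies*
$$\|e_k\|>\rho_*^k-\epsilon$$
*for some $G\in\mathcal G$ and some unit vector $w$.*

*Proof.* We may assume $\epsilon<\rho_*^k$. By Lemma 1(iii), choose a small $\delta>0$ with
$$\theta:=\rho_*(\sigma+\delta,L-\delta)^k>\rho_*^k-\epsilon/2 .$$
Let $\Gamma_\delta$ and $\Phi_\delta$ correspond to these parameters. Fix $0<\eta<\min(\delta/6,\ \sigma\epsilon/16)$.

*Step 1: a matrix that is hard for polynomial iterations.* Consider real polynomials $p$ of degree at most $k$ with $p(0)=1$. The function $z^kp(1-1/\Phi_\delta(z))$ is holomorphic in $\mathbb D$ and takes the value $\theta$. By (5) and the maximum principle, $\max_{\Gamma_\delta}|p|\ge\theta$. This is the Bernstein–Walsh inequality.

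Let $p_0$ minimize the convex function $\max_{\Gamma_\delta}|p|^2$. By its optimality condition, there are finitely many points $g_l$ at which the maximum is attained, and convex weights $\omega_l$, such that $p_0$ also minimizes $\sum_l\omega_l|p(g_l)|^2$. Let $A=\operatorname{diag}(A_{g_l})\in\mathbb R^{q\times q}$, and let $b$ be the unit vector with blocks $(\sqrt{\omega_l},0)^T$. Then
$$\|p(A)b\|^2=\sum_l\omega_l|p(g_l)|^2\ge\theta^2$$
for all such $p$. Since $A$ is invertible, this also shows that $b,Ab,\dots,A^kb$ are linearly independent.

Change orthonormal basis so that $b$ is the first coordinate vector and $A$ is upper Hessenberg. Let $\Pi_j$ project onto the first $j$ coordinates. The range of $\Pi_k$ is spanned by $b,\dots,A^{k-1}b$, so
$$\|b+A\Pi_kx\|\ge\theta\qquad\text{for all }x\in\mathbb R^q. \tag{15}$$
The singular values of $(1-s)I+sA$ lie in $[\sigma+\delta,L-\delta]$ for all $s\in[0,1]$.

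*Step 2: a random plant reveals one direction per trial.* Let $V\in\mathbb R^{n\times q}$ be a uniform frame. Independently, let $Z\in\mathbb R^{n\times n}$ have independent $\mathcal N(0,1/n)$ entries. Set
$$G=I+V(A-I)V^T+\eta Z,\qquad w=Vb. \tag{16}$$
Fix an arbitrary linear policy for each $n$, and let $n\to\infty$.

Apply Gram–Schmidt to $u_1,\dots,u_k$ to obtain orthonormal vectors $v_1,\dots,v_k$, using a fixed measurable rule when a dependency occurs. Put $a_j=Gv_j$. Then $v_j$ is a function of $w,a_1,\dots,a_{j-1}$. Given $V,a_1,\dots,a_{j-1}$, the response $a_j$ is Gaussian with covariance $\eta^2I/n$ and mean
$$v_j+V(A-I)V^Tv_j ,$$
because $v_j$ is orthogonal to the earlier directions.

Let $\mathbb P_j$ be the law of $(V,a_1,\dots,a_j)$. Define a reference law $\mathbb Q_j$ by the same recursion, with the $l$th mean replaced by $v_l+V(A-I)\Pi_lV^Tv_l$ for each $l$. This mean involves only $v_l$ and the first $l+1$ columns of $V$. So under the reference law, $v_j$ depends only on the first $j$ columns of $V$ and on independent noise. Given these, each remaining column is uniform on a unit sphere in $n-j$ dimensions. Therefore
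$$\chi_j=\sqrt n\,\|(I-\Pi_j)V^Tv_j\|$$
has second moment at most $qn/(n-q)$ under $\mathbb Q_{j-1}$.

We claim that $\mathbb P_j$ is contiguous to $\mathbb Q_j$. That is, $\mathbb Q_j(E_n)\to0$ implies $\mathbb P_j(E_n)\to0$ for every sequence of events $E_n$. For $j=0$ the laws agree. Assume the claim for $j-1$. Then $\chi_j$ is bounded in probability under $\mathbb P_{j-1}$ too. The two conditional means of $a_j$ differ by at most $(1+L)\chi_j/\sqrt n$. Applying Cauchy–Schwarz to the Gaussian likelihood ratio gives
$$\mathbb P_j(E_n\mid\text{past})\le\mathbb Q_j(E_n\mid\text{past})^{1/2}\exp\Big(\frac{(1+L)^2\chi_j^2}{2\eta^2}\Big),$$
where the past is $(V,a_1,\dots,a_{j-1})$.

If $\mathbb Q_j(E_n)\to0$, the first factor on the right tends to zero in $\mathbb Q_{j-1}$-probability, and hence in $\mathbb P_{j-1}$-probability. The left side then tends to zero in probability and is at most $1$, so its expectation tends to zero. This proves the claim. In particular, $\chi_1,\dots,\chi_k$ are bounded in probability for the true plant (16).

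*Step 3: the error stays large.* Since $u_k\in\operatorname{span}\{v_1,\dots,v_k\}$,
$$\|(I-\Pi_k)V^Tu_k\|\le\|u_k\|\Big(\frac1n\sum_{j=1}^k\chi_j^2\Big)^{1/2}.$$
Moreover $V^Te_k=b+AV^Tu_k+\eta V^TZu_k$. With probability tending to one, $\|Z\|\le3$ by (F2), and then the singular values of $G$ are at least $\sigma$. By (15) and Step 2, with probability tending to one,
$$\|e_k\|\ge\theta-4\eta\|u_k\|\ge\theta-4\eta(1+\|e_k\|)/\sigma .$$
By the choice of $\eta$, this implies $\|e_k\|>\rho_*^k-\epsilon$. The sequence of policies was arbitrary. So for all large $n$, this event has probability at least $1/2$ for every linear policy.

*Step 4: one polytope for all policies.* For a linear policy, $\|e_k\|^2$ is a polynomial of degree at most $4k+2$ in the entries of $(V,Z)$. For fixed $k$, the space of such polynomials has dimension polynomial in $n$. By (F1), with probability at least $1/2$, a polynomial number of independent samples $(V_i,Z_i)$ contains, for every linear policy, a sample with $\|e_k\|>\rho_*^k-\epsilon$.

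By (F2) and (F3), with probability tending to one these samples also satisfy $\|Z_i\|\le3$ and $\|V_i^TV_j\|\le\delta^2/(16(1+L)^2)$ for $i\ne j$. Fix an outcome with all these properties. Let $\mathcal G$ be the convex hull of $I$ and the sampled plants. By Lemma 2, its singular values lie within $\delta/2+3\eta\le\delta$ of $[\sigma+\delta,L-\delta]$. Hence $\mathcal G\in\mathcal P(\sigma,L)$. ∎

Consequently, if linear policies achieve $\|e_k\|\le C\rho^k\|w\|$ on all of $\mathcal P(\sigma,L)$ with a single constant $C$, then $\rho\ge\rho_*$.

**Remark 1.** Robustness is often bought by accepting a residual error, through a Q-filter or the input penalty of [1]. A moderate residual does not remove the slowdown. Suppose that a trial-invariant linear policy makes $e_k$ converge at rate $\rho$ to some limit for every plant, and that the limit has norm at most $\vartheta\|w\|$ when $G=I$. Lemma 4 then holds with $\|I-T(1)\|\le\vartheta$ in place of $T(1)=I$. Steps 1–3 of Theorem 2 are unchanged, and the value of $\tau$ at $\zeta=1$ is at least $1-\vartheta$. Divide $\tau$ by this value, map $\Sigma$ to $\mathbb D$, and apply Lemma 1(i). This gives the bound (14) for $1-\rho$, with $1+L$ replaced by $(1-\vartheta)(1+L)$, whenever that number exceeds $1$.

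**Remark 2.** The hard plants are dense matrices. They represent static multivariable processes, or time-varying systems whose output window follows their input window. We make no claim for narrower classes such as single-input time-invariant systems. The degree of the polynomial size bound in Theorem 2 is large and has not been optimized.

## V. Explicit Example

For $\sigma=0.1$ and $L=3$, inequality (8) gives $1-\rho_*<1.2\times10^{-9}$. Proposition 1 gives the nonlinear policy a margin above $5\times10^{-4}$ on every polytope in the same class.

The polytopes of Section IV are random. There is a much smaller explicit example when the signals are complex and the policy is required to be complex linear, as on one frequency line of multivariable frequency-domain ILC. The proofs of Lemma 4 (apart from the reality of $T$) and Proposition 1 (with conjugate transposes) apply in this setting.

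Let $0<\alpha<\pi/2$, and let $n\ge(64/\sin\alpha)^2$ be a power of two. Let $H$ be an orthogonal matrix with entries $\pm1/\sqrt n$. Let $\mathcal X$ be the set of real symmetric matrices with $\sum_{i,j}|X_{ij}|\le8$. Define
$$\mathcal G=\mathrm{co}\big((I-e^{i\alpha}\mathcal X)\cup(I-e^{-i\alpha}H\mathcal XH^T)\big).$$
This polytope has at most $2n(n+1)$ vertices, and its members have norm at most $9$.

*Conditioning.* Each member has the form $G=I-e^{i\alpha}X-e^{-i\alpha}Y$, with $X\in\lambda\mathcal X$ and $Y\in(1-\lambda)H\mathcal XH^T$ for some $\lambda\in[0,1]$. Expanding in matrix units gives $\|XY\|=\|YX\|\le16/\sqrt n$. The matrices $P=(I-e^{i\alpha}X)^{-1}$ and $Q=(I-e^{-i\alpha}Y)^{-1}$ have norm at most $1/\sin\alpha$, and
$$G(P+Q-I)=I-YXP-XYQ .$$
The last two terms have total norm at most $1/2$. Hence $\|G^{-1}\|\le2+4/\sin\alpha$.

*Linear policies.* Let a trial-invariant complex linear policy have rate $\rho$, with $T$ as in Lemma 4. If $x$ is a real unit vector with at most two nonzero entries, then $s\,xx^T\in\mathcal X$ for $0\le s\le4$. By (10), $x^TTx$ avoids the ray $e^{-i\alpha}[1/4,\infty)$.

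As $x$ ranges over the unit circle in coordinates $i$ and $j$, this number traces a possibly degenerate ellipse through $T_{ii}$ and $T_{jj}$. The ray is unbounded, so it also misses the segment $[T_{ii},T_{jj}]$. For the same reason it misses the convex hull of all diagonal entries, which contains $\operatorname{tr}T/n$. Applying this argument to $H^TTH$ excludes the conjugate ray. Lemma 1(i) now gives
$$1-\rho\le3\cdot4^{-\pi/(2\alpha)} .$$
For the smallest admissible $n$, this margin is exponentially small in $\sqrt n$.

For instance, take $\alpha=\pi/40$ and $n=2^{20}$. All singular values lie in $[1/53,9]$. Every trial-invariant complex linear policy has margin below $3\times10^{-12}$, while (7) has margin above $2\times10^{-6}$.

## VI. Conclusions

For square unconstrained processes, a trial-invariant linear policy can learn every plant in a polytope exactly when all those plants are invertible. Its optimal worst-case rate is $\rho_*(\sigma,L)$, which is exponentially close to one for fixed $L$ and small $\sigma$. In the worst case, knowing the vertices gives such a policy no advantage over knowing a single model and the singular value bounds. A policy that consults the vertices after each measurement is exponentially faster, even on problems of polynomial size. It remains open whether the gap occurs in a fixed dimension, and whether the rate $\rho_*$ can be retained while constraints are enforced on every trial.
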